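# One-bit Single-label Multi-label Learning with an Arbitrary Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider low-rank multi-label learning when each instance receives one binary label, and an annotator chooses which class to label after seeing the instance. The selection rule and the label noise are arbitrary and unknown. The only assumption is that the pooled features are isotropic log-concave, or dominated by a multiple of such a distribution. For $d_1$ features, $d_2$ classes and rank $k$, we give a polynomial-time algorithm that uses

$$\tilde O\Big(\big(kd_2+d_1\min\{k\sqrt{d_2},\,d_2\}\big)/\epsilon\Big)$$

labels. Its prediction error is at most $\epsilon$ plus a polylogarithmic multiple of the error of the best rank-$k$ model. It needs no propensities, margin, incoherence or bounded condition number.

An inefficient learner needs only $\tilde O(k(d_1+d_2)/\epsilon)$ labels, and we give evidence that the gap is inherent. We prove a low-degree lower bound for an annotator who labels the most borderline class. If that bound extends to polynomial-time tests, our label complexity is optimal among efficient learners in all four parameters, up to subpolynomial factors, throughout a broad polynomial regime.

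## 1 Introduction

Low-rank models are used in multi-label learning so that labels collected for one class help with the others. Qiu, Luo, Ye and Lin [1] studied the extreme case of one binary label per instance, motivated by users who tag articles or songs. In their model the labeled class is uniform and independent of the instance. A user, however, reads the article before choosing a tag, and a labeling system often asks about the class on which it is least certain. The labels are then missing not at random, and some are wrong. We ask whether an efficient learner still benefits from low rank, and by how much.

Several lines of work address parts of this question.

- Low-rank methods for missing labels [1, 2] are analyzed under random observation patterns. Propensity weighting [3] needs a model of the selection probabilities.
- Efficient methods for learning a shared subspace, for halfspaces [4, 5] and for regression [6, 7], assume that the features of *each* task are well behaved.
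- Distribution-free sample bounds are known [8], but without efficient algorithms. The boosting algorithm of [9] is efficient and distribution-free, but needs a margin and a representation made of coordinates.
- Self-selection has been studied in linear regression with a specified selection rule [10].

For an unknown selection rule, the best efficient guarantee we know is to solve one linear program per class. This takes $\tilde O(d_1d_2/\epsilon)$ noiseless labels and makes no use of the rank.

We show that $\tilde O(N^*/\epsilon)$ labels suffice in polynomial time, where

$$N^*=kd_2+d_1\min\{k\sqrt{d_2},\,d_2\}.$$

The guarantee holds for every annotator and tolerates adversarial label noise. For constant $k$ and $d_1=d_2=d$, it lowers the cost from $d^2$ to $d^{3/2}$. For $d_2\ge d_1^2$, it is information-theoretically optimal up to logarithms. We also prove a low-degree lower bound, and a reduction that turns its conjectured extension into a matching lower bound for all efficient learners.

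The main difficulty is that selection can erase the usual signals. An annotator can make the labels of every class almost uncorrelated with the features while the pooled features remain exactly Gaussian. Our key result is that boosting inside a subspace cannot get stuck on a class with little noise unless a weighted first or second moment reveals the missing part of that class's weight vector. Each such moment matrix has polylogarithmic Frobenius norm, and all the missing parts lie in one $k$-dimensional space. Pooling the moments therefore finds a few directions that help many classes at once.

We use several earlier ideas. The booster follows Barak, Hardt and Kale [11], and smooth boosting was combined with outlier removal in [12]. Diakonikolas, Iakovidis and Ma [13] learn a single noisy halfspace by repeatedly restricting along the few bottom eigenvectors of the second moment of the mistakes. Our windows, and the contraction argument for them, use the same mechanism. Growing a subspace from local moments appears in [14], and multiplying independent per-task estimates appears in [15]. The new parts are the moment inequality outside the current subspace, its use with far fewer than $d_1$ examples per class, and the lower bound.

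Section 2 defines the problem. Section 3 gives the algorithm and its guarantee, which Section 4 proves. Section 5 treats lower bounds, and Section 6 concludes. Deferred proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Notation and Background

We observe independent examples $(x,j,y)\in\mathbb R^{d_1}\times[d_2]\times\{\pm1\}$ from a distribution $\mathcal D$. Here $j$ is the annotated class and $y$ is its label.

**Assumption.** The law of $x$ is at most $B\nu$, where $B\ge1$ is known and $\nu$ is an unknown isotropic log-concave distribution.

The law of $(j,y)$ given $x$ is unrestricted. Standard Gaussian features have $B=1$. Our bounds are polylogarithmic in $B$, so they also cover multi-task learning in which each task has its own feature distribution dominated by $B\nu$.

The error of a predictor $h=(h_1,\dots,h_{d_2})$ is $\mathrm{err}(h)=\Pr[h_j(x)\ne y]$. For $k\le\min\{d_1,d_2\}$, let $\mathcal F_k$ be the set of $d_1\times d_2$ matrices of rank at most $k$ with unit columns. A matrix with columns $w_j$ predicts $\mathrm{sign}\langle w_j,x\rangle$, where $\mathrm{sign}(0)=1$. Let $W^*=[w_1,\dots,w_{d_2}]$ have the least error in $\mathcal F_k$, and call this error $\mathrm{opt}$.

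We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the projection onto $V$, and $[a]_K$ for $a$ clipped to $[-K,K]$. We put $\mathbb E_j f=\mathbb E[\mathbf 1\{\text{the class is }j\}f(x,y)]$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(2Bd_1d_2/\epsilon)$.

**Remark 1.** Error is measured on the pairs $(x,j)$ that the annotator selects. This is unavoidable, since a class that is never selected cannot be learned. If labels are noiseless and $\Pr[j\mid x]\ge p/d_2$ everywhere, the Hamming loss against $W^*$ over all classes is at most $\mathrm{err}(h)/p$.

**Challenges.** The statistical problem is standard. Factoring $W$ and counting sign patterns as in [16] shows that empirical risk minimization over $\mathcal F_k$ has error $2\,\mathrm{opt}+\epsilon$ after $\tilde O(k(d_1+d_2)/\epsilon)$ labels. The difficulty is computational. All examples of a class may lie within about $1/d_2$ of its decision boundary. Each class also has its own ill-conditioned covariance, and too few examples to estimate it.

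### 2.2 Relation with Matrix Sensing

The analysis of [1] rests on the identity $\mathbb E[yxe_j^\top]\propto W^*$, where $e_j$ is the one-hot vector of the class. This needs $j$ to be independent of $x$.

Under selection, the usable signal may instead lie in the $d_1\times d_1\times d_2$ tensor $\mathbb E[(xx^\top-I)\otimes e_j]$. It has an unfolding of size $d_1\times d_1d_2$, whose two sides have geometric mean $d_1\sqrt{d_2}$. As in tensor PCA [17], this quantity governs the cost of efficient recovery.

## 3 Algorithm

For a sufficiently large absolute constant $C_0$, set

$$L=\lceil C_0\log(2Bd_1d_2/\epsilon)\rceil,\qquad \ell=L^3,\qquad r=\lceil \ell^{47}N^*/d_2\rceil,\qquad n_0=\ell^{48}r,$$

$$m=\lceil 6d_2n_0/\epsilon\rceil,\qquad T=\ell^{24},\qquad \tau=1/(k\ell^{17}),\qquad \alpha=\ell^{-11}/4.$$

Then $Bmd_1d_2\ell^{100}\le e^{L/100}$, and $L$ exceeds any absolute constant needed below. The exponents are not optimized. Running time counts real arithmetic, with symmetric eigendecomposition treated as a polynomial-time operation.

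The algorithm maintains a shared subspace $V$. Write $z=P_Vx$ and $s=\min\{\ell^3,\dim V\}$. A *window* consists of a map $\psi(x)\in\mathbb R^s$ that is linear in $z$, together with

$$\chi(x)=\mathbf 1\{\|\psi(x)\|_\infty\le1\},\qquad \xi(x)=(\psi(x),z)\in\mathbb R^s\times V.$$

The coordinates of $\psi$ will magnify the few directions in which a class is thin. Given a window $\psi_j$ for class $j$, define the $d_1\times(1+s+d_1)$ matrix

$$Z_j(x,y)=\big[\,yx\ \big|\ x\psi_j(x)^\top\ \big|\ xx^\top-I\,\big].$$

Each class has a mistake budget $n_j$, and is *active* while $n_j\ge n_0$.

> **Algorithm 1: Shared subspace learning**
>
> Set $V=\{0\}$ if $k\le\sqrt{d_2}$, and $V=\mathbb R^{d_1}$ otherwise. Set all $n_j=m$. Repeat for at most $T$ rounds:
>
> 1. Draw a batch of $m$ examples. For each class $j$, while it is active, call Algorithm 2 on its examples with budget $n_j$.
>    - If a classifier is returned, store it as $h_j$ and halve $n_j$.
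>    - If the call is stuck, store its output $(\Lambda_j,\psi_j)$ and go to the next class.
> 2. Let $\bar n=\sum_{j\text{ active}}n_j$. Stop if $\bar n\le d_2n_0$ or $V=\mathbb R^{d_1}$. Otherwise put $\omega_j=n_j/\bar n$.
> 3. From a fresh batch of $m$ examples, compute $\hat H_j=n_j^{-1}\sum_{i:j_i=j}(\Lambda_jZ_j)(x_i,y_i)$ for each active $j$. Compute $\hat H_j'$ likewise from another fresh batch.
> 4. Let $\hat M$ be the symmetric part of $P_{V^\perp}\big(\sum_{j\text{ active}}\omega_j\hat H_j\hat H_j'^\top\big)P_{V^\perp}$. Add to $V$ its eigenvectors with eigenvalue above $2\tau$.
>
> Output $(h_1,\dots,h_{d_2})$.

> **Algorithm 2: Boosting one class inside $V$ with budget $n$**
>
> Set $F=0$. While $\mathrm{sign}\,F$ misclassifies more than $n$ of the examples:
>
> 1. Let $\lambda(x,y)=\min\{1,e^{c-\alpha yF(x)}\}$, with $c$ chosen so that $\sum_i\lambda(x_i,y_i)=n$. Put $\chi_0=1$ and write $\hat E_tf=n^{-1}\sum_i(\lambda\chi_tf)(x_i,y_i)$.
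> 2. For $t=1,\dots,2L$, take the $s$ smallest eigenvalues $\sigma_l^2$ of $\hat E_{t-1}[zz^\top]$ on $V$, with orthonormal eigenvectors $f_l$. Define a window $(\psi_t,\chi_t,\xi_t)$ and a vector $b_t$ by
> $$\psi_t(x)=\big(\langle f_l,x\rangle/(\ell^2\sigma_l)\big)_{l\le s},\qquad b_t=\hat E_t[y\xi_t].$$
> 3. If $\|b_t\|\le\ell^{-9}$ for all $t$, return *stuck* with $\Lambda=\lambda\chi_{2L}$ and $\psi=\psi_{2L}$.
> 4. Otherwise take $t$ with $\|b_t\|>\ell^{-9}$. Add to $F$ the function $G=\chi_t\,\mathrm{sign}(\langle b_t,\xi_t\rangle-c')$, where the threshold $c'$ maximizes $\hat E_0[yG]$.
>
> Return $\mathrm{sign}\,F$.

We abort if some $\sigma_l$ is zero or if Algorithm 2 makes more than $\ell^{23}$ updates. With high probability neither happens.

**Theorem 1.** *For every $\mathcal D$ satisfying the assumption and every $\epsilon\in(0,1)$, Algorithm 1 uses $O(\ell^{119}N^*/\epsilon)$ labels and runs in time $\mathrm{poly}(d_1,d_2,1/\epsilon,\log 2B)$. With probability at least $0.9$,*

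$$\mathrm{err}(h)\le \ell^{18}\,\mathrm{opt}+\epsilon .$$

*If $k\le\sqrt{d_2}$, then on the same event all the $h_j$ depend only on the projection of $x$ onto one subspace of dimension at most $k\ell^{47}$.*

**Comparison.** Qiu et al. bound the spectral error of a recovered matrix. Spectral error $\epsilon'$ implies Hamming loss $O(\epsilon'\sqrt{k/d_2})$. Their stated bound therefore gives Hamming loss $\epsilon$ from about $k^{1.5}d_1d_2+k^2d_1\sqrt{d_2}/\epsilon$ labels, times a squared condition number. In their regime $d_1>d_2$, our bound is smaller up to logarithms, and it allows arbitrary selection and noise. Our output, however, is a boosted classifier and not a matrix.

Cao, Liu and Vempala [5] use $\tilde O((k^{1.5}d_1+kd_2)/\epsilon)$ noiseless labels when each task has well-behaved features and the learner decides how many examples each task gets. Section 5 gives evidence that no efficient learner attains such a rate for an arbitrary annotator.

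## 4 Theoretical Analysis

Selection and reweighting can distort a distribution badly, but they change the moments of quadratic functions only by logarithmic factors.

**Lemma 1.** *Let $\rho\le e^L\nu$ be a probability measure. Let $f(x)=\|Ax\|$ for any matrix $A$, or $f(x)=x^\top Ax-\mathrm{tr}A$ for a square matrix $A$. Then*

$$(\mathbb E_\rho|f|^L)^{1/L}\le \ell\|A\|_F/e,\qquad \rho\big(|f|>\ell\|A\|_F\big)\le e^{-L}.$$

Fix the subspace $V$ at the start of a round, and suppose $\dim V\le r$. Let $u_j=P_{V^\perp}w_j$ be the part of $w_j$ that is still missing. If $u_j\neq0$, define

$$\hat u_j=\frac{u_j}{\|u_j\|},\qquad \beta_j=\langle\hat u_j,x\rangle,\qquad g_j=\frac{\langle w_j,x\rangle}{\|u_j\|},\qquad \Gamma_j=1+\ell y[\beta_j]_\ell-\ell\min\{|g_j|,\ell^9\}.$$

If $u_j=0$, put $\Gamma_j=0$. In both cases $|\Gamma_j|\le2\ell^{10}$.

Call $\Lambda(x,y)$ *admissible* if it has the form $\chi\min\{1,e^{c-\alpha yF}\}$ or $\mathbf 1\{\mathrm{sign}\,F\ne y\}$. Here $\chi$ is a window indicator, and $F$ is a sum of at most $\ell^{23}$ terms, each a window indicator times the sign of an affine function of $z$. Put $\Delta=\ell^{27}r$, so that $n_0=\ell^{21}\Delta$.

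**Lemma 2.** *With probability at least $1-e^{-L/4}$, the batch of step 1 is* regular*, meaning that the following hold.*

*(a) For all $i,j$, we have $|\langle w_j,x_i\rangle|\ge e^{-L/3}$ and $|\langle u_j,x_i\rangle|\le\ell\|u_j\|$. Any $\dim V$ of the $z_i$ are linearly independent.*

*(b) For all $v\in V$ with $\|v\|\le1$, we have $\sum_i\langle v,x_i\rangle^2\mathbf 1\{|\langle v,x_i\rangle|>3\ell\}\le r\ell^3$.*

*(c) For every subspace $V'\subseteq V$ of dimension $\ell^3$, at most $\Delta$ examples satisfy $\|P_{V'}x_i\|^2\le\ell^3/2$.*

*(d) For every $j$, every admissible $\Lambda$, and $f\in\{1,\Gamma_j/(2\ell^{10})\}$,*

$$\Big|\sum_{i:j_i=j}(\Lambda f)(x_i,y_i)-m\,\mathbb E_j[\Lambda f]\Big|\le\Big(\Delta\sum_{i:j_i=j}\Lambda(x_i,y_i)\Big)^{1/2}+\Delta.$$

*(e) At most $2m\,\mathrm{opt}+\ell$ examples are misclassified by $W^*$.*

From now on the batch is regular, and Algorithm 2 is called with $n\ge n_0$. The next lemma says that windows keep most of the weight, represent thin directions with small coefficients, and have light tails.

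**Lemma 3.** *In each iteration of Algorithm 2, all $\sigma_l$ are positive, and for $1\le t\le2L$:*

*(i) $\hat E_t1\ge1/2$.*

*(ii) For every $v\in V$ there is $\theta\in\mathbb R^s\times V$ with $\langle v,x\rangle=\langle\theta,\xi_t(x)\rangle$ for all $x$ and $\|\theta\|^2\le\ell^4\hat E_{t-1}\langle v,x\rangle^2$.*

*(iii) If $\|\theta\|\le1$, then $\hat E_t\big[\langle\theta,\xi_t\rangle^2\mathbf 1\{|\langle\theta,\xi_t\rangle|>\ell^2\}\big]\le\ell^{-44}$.*

**Lemma 4.** *Algorithm 2 makes at most $\ell^{23}$ updates.*

After step 1, every active class has a stuck call. Call an active class *clean* if $w_j$ misclassifies at most $\ell^{-17}n_j$ of its examples in the batch. Conditionally on step 1, both $\hat H_j$ and $\hat H_j'$ have mean

$$H_j=\frac m{n_j}\,\mathbb E_j[\Lambda_jZ_j].$$

The following theorem takes the place of an RIP-type condition.

**Theorem 2.** *Every active class satisfies $n_j/4\le m\,\mathbb E_j\Lambda_j\le2n_j$ and $\|H_j\|_F\le\ell^3$. Every clean class also satisfies*

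$$\|u_j\|^2\ge e^{-L}\qquad\text{and}\qquad\|H_j^\top\hat u_j\|\ge\ell^{-8}.$$

The second bound does not weaken as $u_j$ shrinks, so the algorithm can resolve very small margins.

Individual matrices $H_j$ cannot be estimated from our data, but their pooled square can. Let

$$M=P_{V^\perp}\Big(\sum_{j\text{ active}}\omega_jH_jH_j^\top\Big)P_{V^\perp}.$$

**Lemma 5.** *If step 3 is reached, then conditionally on step 1,*

$$\mathbb E\|\hat M-M\|^2\le\ell^{19}\Big(\frac{d_1}{\bar n}+\frac{d_1^2d_2}{\bar n^2}\Big).$$

**Lemma 6.** *Suppose $\|\hat M-M\|\le\tau$, and let $P$ project onto the directions added in step 4. Then $\mathrm{rank}\,P\le k\ell^{23}$. If also $\sum_{j\text{ clean}}\omega_j\ge1/2$, then*

$$\sum_{j\text{ clean}}\omega_j\|P\hat u_j\|^2\ge\ell^{-23}.$$

### 4.1 Proof of Theorem 1

The algorithm draws at most $3mT=O(\ell^{119}N^*/\epsilon)$ examples. Each budget is halved $O(\log m)$ times, so the running time is polynomial.

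*The good event.* If $k>\sqrt{d_2}$, then $r\ge d_1$ and there is only one round. Otherwise, whenever step 3 is reached,

$$\bar n>d_2n_0\ge\ell^{95}kd_1\sqrt{d_2}\ge\ell^{95}k^2d_1.$$

Lemma 5 then gives $\mathbb E\|\hat M-M\|^2\le2\ell^{-76}/k^2$, so $\|\hat M-M\|\le\tau$ except with probability $2\ell^{-42}$. By Lemma 6 and induction, $\dim V\le Tk\ell^{23}=k\ell^{47}\le r$ throughout.

Thus, except with probability $T(e^{-L/4}+2\ell^{-42})\le0.1$, every batch of step 1 is regular and every $\hat M$ is within $\tau$ of $M$. Assume this event.

*Error in terms of budgets.* The first call for each class succeeds because its budget is $m$. Afterwards, the stored $h_j$ made at most $2n_j$ mistakes on the batch that produced it. Lemma 2(d) gives $m\,\mathbb E_j\mathbf 1\{h_j\ne y\}\le3\max\{n_j,n_0\}$. Hence

$$\mathrm{err}(h)\le 3(\bar n+d_2n_0)/m. \tag{1}$$

Since $\bar n$ never increases, it is enough to find one round in which it is small.

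*Progress.* Call a round *productive* if $\bar n>d_2n_0$ and clean classes account for at least half of $\bar n$. By Theorem 2, such a round has $V\ne\mathbb R^{d_1}$, so step 4 is executed. After step 1 of each round, define

$$\phi_j=\max\{0,\,2L+\log\|u_j\|^2\},\qquad \Phi=\sum_{j\text{ active}}n_j\phi_j\le2L\bar n\le e^L.$$

Neither $n_j$ nor $\phi_j$ ever increases. A clean class has $\phi_j\ge L$, so $\Phi\ge1$ in a productive round.

For a clean class, step 4 multiplies $\|u_j\|^2$ by $1-\|P\hat u_j\|^2$, and hence lowers $\phi_j$ by at least $\|P\hat u_j\|^2$. By Lemma 6, a productive round lowers $\Phi$ by at least

$$\ell^{-23}\bar n\ge\Phi/(2L\ell^{23}).$$

Since $(T-1)/(2L\ell^{23})>L$, the $T$ rounds cannot all be productive. A round in which the algorithm stops at step 2 is not productive either.

*Conclusion.* Take a round that is not productive. Either $\bar n\le d_2n_0$, or classes that are not clean account for more than half of $\bar n$. In the second case Lemma 2(e) gives $\bar n\le2\ell^{17}(2m\,\mathrm{opt}+\ell)$. In both cases $\bar n\le4\ell^{17}m\,\mathrm{opt}+d_2n_0$, and (1) yields

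$$\mathrm{err}(h)\le12\ell^{17}\mathrm{opt}+6d_2n_0/m\le\ell^{18}\mathrm{opt}+\epsilon.\qquad\blacksquare$$

## 5 Lower Bounds

For $k\ge2$ and small $\epsilon$, every learner needs $\Omega(kd_2/\epsilon)$ labels, by the usual counting argument for halfspaces [18]. Take Gaussian features, uniform selection, and independent uniform $w_j$ on the sphere of a known $k$-dimensional subspace.

A class with $n$ examples admits at most $(C(1+n/k))^{k-1}$ label patterns. Any one classifier has error below $\epsilon'$ on at most a $(C\epsilon')^{k-1}$ fraction of the sphere. So with $N$ labels in total, each class has error $\Omega(1/(1+N/(kd_2)))$ with probability at least $0.9$, and half of the classes do with probability at least $0.8$.

The rest of this section concerns the second term of $N^*$.

### 5.1 The Borderline Annotator

Here $n$ denotes a number of classes, and $\sqrt n\le q\le n$. We observe $N$ examples in $\mathbb R^d\times[n]\times\{\pm1\}$ from one of two distributions.

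- Under $\mathbb Q$, the pair $(j,y)$ is uniform and $x\sim\mathcal N(0,I)$ is independent of it.
- Under $\mathbb P$, first draw a uniform orthonormal frame $U\in\mathbb R^{d\times2}$, a uniform $q$-subset $S\subseteq[n]$, a uniform bijection $\iota:S\to[q]$, and fair bits $b_j$. For $j\in S$ set
$$\theta_j=\pi\iota(j)/q+\pi b_j,\qquad w_j=U(-\sin\theta_j,\cos\theta_j)^\top.$$
In each example $(j,y)$ is uniform. If $j\notin S$, then $x$ is standard Gaussian. If $j\in S$, then $x$ is standard Gaussian conditioned on
$$j=\arg\min_{j'\in S}|\langle w_{j'},x\rangle|,\qquad y=\mathrm{sign}\langle w_j,x\rangle. \tag{2}$$

The $2q$ events (2) partition $\mathbb R^d$ into sets of equal Gaussian measure. So when $q=n$, the features are exactly Gaussian, and the annotator truthfully labels the most borderline class.

A statistic has *degree at most $D$* if it is a sum of terms that each involve at most $D$ examples and are polynomials of degree at most $D$ in each feature vector. The dependence on the classes and labels of those examples is arbitrary. This is the samplewise degree of [19].

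**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose $d\le q^4$, $D\le\min\{q,\sqrt d/C\}$, and*

$$\kappa:=\frac{CDNq}{d\,n^{3/2}}\le\frac12 .$$

*Then every statistic $f$ of degree at most $D$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{2\kappa\,\mathrm{Var}_{\mathbb Q}f}$.*

Theorem 3 is unconditional. At sample sizes polynomially below $dn^{3/2}/q$, it gives a polynomially small advantage up to degree $d^{\Omega(1)}$. The low-degree heuristic [20] then suggests the following statement, which we assume and do not prove.

**Hypothesis 1.** Fix $\delta,A>0$. Let $d\to\infty$ with $\sqrt n\le q\le n\le d^A$, $d\le q^4$ and $N\le d^{1-\delta}n^{3/2}/q$. Then the acceptance probabilities of any polynomial-time test under $\mathbb P$ and $\mathbb Q$ differ by $o(1/\log n)$.

### 5.2 Consequence for Learning

**Theorem 4.** *Assume Hypothesis 1, and fix $\delta\in(0,1)$ and $A>0$. Let $d_1\to\infty$ with*

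$$\sqrt{d_1}\le d_2\le d_1^A,\qquad 3\le k\le\min\{d_1/2,d_2\},\qquad d_1^{-A}\le\epsilon\le1/100.$$

*No polynomial-time learner that uses at most*

$$d_1^{1-\delta}\min\{k\sqrt{d_2},\,d_2\}/\epsilon$$

*labels achieves error $\epsilon$ with probability $2/3$ on all instances with $\mathrm{opt}=0$ and $\log B\le C\log^2d_2$. For $k=3$, this holds even when the features are exactly standard Gaussian. The learner may output any efficiently evaluable predictor.*

For these values of $B$, the parameter $\ell$ is polylogarithmic in $d_1$. Thus, in this regime and under Hypothesis 1, the polynomial-time label complexity is $N^*/\epsilon$ up to a factor $d_1^{o(1)}$.

## 6 Conclusion

Low rank reduces the number of labels that an efficient learner needs even when nothing is known about the annotator. We proved an upper bound of $\tilde O(N^*/\epsilon)$ and a conditional matching lower bound.

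The logarithmic exponents are large, and we make no claim of practical efficiency. It remains open whether the error can be reduced to $O(\mathrm{opt})+\epsilon$, and whether the output can be a matrix in $\mathcal F_k$. Our lower bound has the tight dependence on $k$ only for dominated features. We do not know that dependence for exactly Gaussian features.

## A Preliminary

**Fact 1.** Let $\nu$ be isotropic log-concave on $\mathbb R^d$.

- For unit $v$, the variable $\langle v,x\rangle$ has density at most $1$, and $\mathbb Ee^{|\langle v,x\rangle|/C}\le2$ [21].
- Polynomials of degree at most two satisfy $(\mathbb E|f|^p)^{1/p}\le Cp^2\,\mathbb E|f|$ for $p\ge1$ [22].
- Smooth functions satisfy $\mathrm{Var}f\le C\log(2d)\,\mathbb E\|\nabla f\|^2$ [23].

**Fact 2 (relative VC inequalities [24]).** Suppose a family of sets has at most $e^D$ traces on any $2m$ points. With probability at least $1-8e^{-D}$ over $m$ independent examples, every set $A$ in the family satisfies

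$$|\#A-m\Pr A|\le C\big(\sqrt{D\,\#A}+D\big),$$

where $\#A$ counts the examples in $A$.

**Fact 3 ([25]).** Any $a$ polynomials of degree at most two in $p$ real variables have at most $(Ca)^p$ sign patterns.

**Fact 4 ([26]).** Independent $a\times b$ random matrices $X_i$ satisfy

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^2\le C\log^2(a+b)\Big(\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|+\mathbb E\max_i\|X_i\|^2\Big).$$

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Apply Fact 1 to $\|Ax\|^2$, which has mean $\|A\|_F^2$. This gives $(\mathbb E_\nu\|Ax\|^L)^{1/L}\le CL\|A\|_F$.

The polynomial $x^\top Ax-\mathrm{tr}A$ has mean zero and variance at most $CL\|A\|_F^2$. So its $L$-th moment norm under $\nu$ is at most $CL^{5/2}\|A\|_F$.

Passing from $\nu$ to $\rho$ multiplies these norms by at most $e$. Both results are at most $L^3\|A\|_F/e$, and Markov's inequality gives the tail bound. ∎

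### B.2 Proof of Lemma 2

Part (a) follows from the density bound in Fact 1, Lemma 1, a union bound and absolute continuity. Part (e) is a Chernoff bound.

**(b)** By Lemma 1, all $\|z_i\|\le\ell\sqrt r$ except with probability $me^{-L}$. Fix indices $i_1<\dots<i_p$ and signs, and let $S_l=\sum_{a\le l}\pm z_{i_a}$. Put $Y_l=|\langle z_{i_l},S_{l-1}\rangle|/\|S_{l-1}\|$, with $Y_l=0$ if $S_{l-1}=0$.

Given the earlier examples, $\mathbb Ee^{Y_l/C}\le2B$. Hence $\Pr[\sum_lY_l>p\ell]\le(2Be^{-\ell/C})^p$. There are at most $(2m)^p$ choices of indices and signs. So except with probability $e^{-L}$, we have $\sum_l Y_l\le p\ell$ for all $p$ and all choices.

Expanding squares, $S^*=\max_l\|S_l\|$ satisfies $S^{*2}\le p\ell^2r+2p\ell S^*$. Therefore $S^*\le\ell\sqrt{pr}+2p\ell$.

Given $v$, choose the $p$ largest values of $|\langle v,z_i\rangle|$, with their signs. The $p$-th largest is at most $S^*/p\le\ell(2+\sqrt{r/p})$. It can exceed $3\ell$ only if $p<r$, and then it is at most $3\ell\sqrt{r/p}$. The sum in (b) is thus at most $9\ell^2r(1+\log r)\le r\ell^3$.

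**(c)** By Lemma 1 with $A=P_{V'}$, each set $\{\|P_{V'}x\|^2\le\ell^3/2\}$ has probability at most $e^{-L}$. It is defined by a quadratic inequality in the at most $r\ell^3$ coordinates of an orthonormal basis of $V'$. By Facts 2 and 3, every such set contains at most $2me^{-L}+CrL\ell^3\le\Delta$ examples.

**(d)** Consider the sets $\{\text{class}=j,\ \Lambda>a,\ \pm f>b\}$ for $a,b\in[0,1]$. An admissible $\Lambda$ involves at most $3\ell^{26}$ affine halfspaces of $V$. By Sauer's lemma, each has at most $e^{rL}$ possible traces on $2m$ points.

Once those traces are fixed, the values of $\chi$ and $F$ on the points are fixed. What remains is to choose the class, the form of $\Lambda$ and $f$, a threshold for $yF$, and a threshold for $\pm f$. So the family has at most $e^{4rL\ell^{26}}$ traces.

Apply Fact 2 and integrate over $a$ and $b$, using

$$\Lambda f=\int_0^1\!\!\int_0^1\mathbf 1\{\Lambda>a\}\big(\mathbf 1\{f>b\}-\mathbf 1\{-f>b\}\big)\,da\,db.$$

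By Jensen's inequality, the integral of the square root of the count is at most $(\sum_{i:j_i=j}\Lambda(x_i,y_i))^{1/2}$. Since $CrL\ell^{26}\le\Delta$, part (d) follows. The failure probabilities sum to less than $e^{-L/4}$. ∎

### B.3 Proof of Lemma 3

**(i)** We use induction on $t$, starting from $\hat E_01=1$. If $\hat E_{t-1}1\ge1/2$, at least $n/2\ge r$ points have positive weight. So all $\sigma_l>0$ by Lemma 2(a). Chebyshev's inequality gives

$$\hat E_t1\ge\hat E_{t-1}\chi_t\ge\hat E_{t-1}1-s/\ell^4\ge\hat E_{t-1}1-1/\ell.$$

Hence $\hat E_t1\ge1-2L/\ell\ge1/2$.

**(ii)** Write $v=v'+\sum_lc_lf_l$ with $v'$ orthogonal to the $f_l$. If $\dim V\le\ell^3$, then $v'=0$. Otherwise Lemma 2(c), applied to the span of the $f_l$, gives

$$\sum_l\sigma_l^2\ge(1/2-\Delta/n)\,s/2\ge s/8.$$

So all the remaining eigenvalues are at least $1/8$. In either case,

$$\hat E_{t-1}\langle v,x\rangle^2\ge\sum_lc_l^2\sigma_l^2+\|v'\|^2/8.$$

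Take $\theta=((\ell^2\sigma_lc_l)_l,\,v')$.

**(iii)** Write $\theta=(\theta_\psi,\theta_V)$. Where $\chi_t=1$, we have $|\langle\theta_\psi,\psi_t\rangle|\le\ell^{3/2}$. So $|\langle\theta,\xi_t\rangle|>\ell^2$ forces $|\langle\theta_V,x\rangle|\ge|\langle\theta,\xi_t\rangle|/2>3\ell$. Lemma 2(b) bounds the quantity in (iii) by $4r\ell^3/n\le\ell^{-44}$. ∎

### B.4 Proof of Lemma 4

In an update, let $\theta=b_t/\|b_t\|$. Lemma 3(iii) gives $\hat E_t\big[y[\langle\theta,\xi_t\rangle]_{\ell^2}\big]\ge\ell^{-9}/2$. The average of $\mathrm{sign}(a-c')$ over $c'\in[-\ell^2,\ell^2]$ is $[a]_{\ell^2}/\ell^2$. So the best threshold achieves $\hat E_0[yG]\ge2\alpha$.

Let $\phi(a)=e^a$ for $a\le0$ and $\phi(a)=1+a$ for $a>0$. Then $\phi'(a)=\min\{1,e^a\}$, and for $|b|\le1$,

$$\phi(a+b)-\phi(a)\le\phi'(a)(e^b-1)\le\phi'(a)(b+b^2).$$

Define

$$\Psi(F)=\min_c\Big\{\sum_i\phi\big(c-\alpha y_iF(x_i)\big)-cn\Big\}.$$

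The minimizer is the $c$ chosen by the algorithm. It exists because there are more than $n$ examples whenever the loop is entered.

We have $\Psi(0)\le n(1+\log m)$. Keeping $c$ fixed shows that each update lowers $\Psi$ by at least $2\alpha^2n-\alpha^2n=\alpha^2n$. While more than $n$ examples are misclassified, $\Psi\ge\min_cn(\phi(c)-c)=n$. So there are at most $1+\alpha^{-2}\log m\le\ell^{23}$ updates. ∎

### B.5 Proof of Lemma 5

All sums over $j$ run over active classes. Let $p=1+s+d_1\le3\ell^3d_1$, and note that $d_1\le d_2n_0$. Put $N_j=\hat H_j-H_j$ and $N_j'=\hat H_j'-H_j$.

Let $\rho_j$ be the probability measure $f\mapsto\mathbb E_j[\Lambda_jf]/\mathbb E_j\Lambda_j$. By Theorem 2, its $x$-marginal is at most $Bm\nu\le e^L\nu$, and $m\,\mathbb E_j[\Lambda_jf]\le2n_j\mathbb E_{\rho_j}f$ for $f\ge0$.

*A moment bound.* Write $Z_j=x\zeta^\top-[\,0\mid0\mid I\,]$ with $\zeta=(y,\psi_j,x)$. For any matrices $A,A'$ of compatible sizes,

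$$\|AZ_jA'^\top\|_F\le\|Ax\|\,\|A'\zeta\|+\|A\|_F\|A'\|_F.$$

Since $\|\psi_j\|_\infty\le1$ under $\rho_j$, Lemma 1 and Cauchy–Schwarz give

$$\big(\mathbb E_{\rho_j}\|AZ_jA'^\top\|_F^{L/2}\big)^{2/L}\le\ell^3\|A\|_F\|A'\|_F. \tag{3}$$

*A general inequality.* Fix matrices $A_j$ with $p$ columns and a common number of rows, at most $e^L$. Let $X_i=\Lambda_jZ_jA_j^\top$ when example $i$ has active class $j$, and $X_i=0$ otherwise. For a unit vector $v$, (3) gives

$$\sum_i\mathbb E\|v^\top X_i\|^2\le2\ell^6\sum_jn_j\|A_j\|_F^2,\qquad \sum_i\mathbb E\|X_iv\|^2\le2\ell^6d_1\sum_jn_j\|A_j^\top v\|^2.$$

It also gives

$$\mathbb E\max_i\|X_i\|^2\le\Big(\sum_i\mathbb E\|X_i\|^{L/2}\Big)^{4/L}\le2\ell^6d_1\max_j\|A_j\|_F^2.$$

By Fact 4,

$$\mathbb E\Big\|\sum_jn_jN_jA_j^\top\Big\|^2\le\ell^7\Big(\sum_jn_j\|A_j\|_F^2+d_1\Big\|\sum_jn_jA_jA_j^\top\Big\|+d_1\max_j\|A_j\|_F^2\Big). \tag{4}$$

*Linear terms.* Taking $A_j=H_j/\bar n$ in (4), and using $\|H_j\|_F\le\ell^3$, gives

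$$\mathbb E\Big\|\sum_j\omega_jN_jH_j^\top\Big\|^2\le3\ell^{13}d_1/\bar n. \tag{5}$$

The same bound holds for $N_j'$.

*The bilinear term.* First take $A_j=(\bar nn_j)^{-1/2}e_j\otimes I_p$. The matrix on the left of (4) is then the row of blocks $\sqrt{\omega_j}N_j$, so

$$\mathbb E\Big\|\sum_j\omega_jN_jN_j^\top\Big\|\le\frac{\ell^7}{\bar n}\Big(d_2p+d_1+\frac{d_1p}{n_0}\Big)\le\frac{\ell^{11}d_1d_2}{\bar n}. \tag{6}$$

Next apply Fact 4 to the block-diagonal matrices $n_j^{-1}\Lambda_j\,e_je_j^\top\otimes\mathrm{vec}(Z_j)$, one for each example. Their centered sum has norm $\max_j\|N_j\|_F$. By (3), each of the three terms in Fact 4 is at most $2\ell^6d_1p/n_0$. Thus

$$\mathbb E\max_j\|N_j\|_F^2\le\ell^7d_1p/n_0\le\ell^{11}d_1d_2. \tag{7}$$

Finally, condition on the $N_j'$ and take $A_j=N_j'/\bar n$ in (4). The first term on the right is the trace of the $d_1\times d_1$ matrix $\sum_jn_jA_jA_j^\top$, so it is at most the second term. Applying (6) and (7) to $N'_j$ gives

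$$\mathbb E\Big\|\sum_j\omega_jN_jN_j'^\top\Big\|^2\le3\ell^{18}d_1^2d_2/\bar n^2. \tag{8}$$

Projection and symmetrization do not increase the spectral norm. Expanding $\hat H_j\hat H_j'^\top-H_jH_j^\top$ and using (5) and (8) proves the lemma. ∎

### B.6 Proof of Lemma 6

By Theorem 2, $M\succeq0$ has trace at most $\ell^6$. By Weyl's inequality, at most $\ell^6/\tau=k\ell^{23}$ eigenvalues of $\hat M$ exceed $2\tau$.

Let $Q=P_{V^\perp}-P$, so that $QMQ\preceq3\tau I$. All the $u_j$ lie in the column space $U'$ of $P_{V^\perp}W^*$, which has dimension at most $k$. Hence

$$\sum_{j\text{ clean}}\omega_j\|H_j^\top Q\hat u_j\|^2\le\sum_{j\text{ active}}\omega_j\|H_j^\top QP_{U'}\|_F^2=\mathrm{tr}(P_{U'}QMQ)\le3k\tau=3\ell^{-17}.$$

For a clean class, Theorem 2 gives $\ell^{-8}\le\ell^3\|P\hat u_j\|+\|H_j^\top Q\hat u_j\|$. Squaring and summing,

$$\tfrac12\ell^{-16}\le2\ell^6\sum_{j\text{ clean}}\omega_j\|P\hat u_j\|^2+6\ell^{-17}.$$

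This implies the claim. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 2

We drop the subscript $j$, except in $\mathbb E_j$, and work in the iteration where Algorithm 2 is stuck. By Lemma 4, $\Lambda$ is admissible. Its sum over the examples lies in $[n/2,n]$, so the deviation in Lemma 2(d) is at most $2\ell^{-21/2}n$. In particular $n/4\le m\,\mathbb E_j\Lambda\le2n$.

**Frobenius bound.** Let $\rho$ be the probability measure $f\mapsto\mathbb E_j[\Lambda f]/\mathbb E_j\Lambda$. Its $x$-marginal is at most $e^L\nu$, and $\|\psi\|_\infty\le1$ on its support. By Lemma 1, each of the first $1+s$ columns of $\mathbb E_\rho Z$ has norm at most $\ell$. The same lemma gives

$$\|\mathbb E_\rho xx^\top-I\|_F=\sup_{\|A\|_F=1}\mathbb E_\rho[x^\top Ax-\mathrm{tr}A]\le\ell.$$

Therefore $\|H\|_F\le2\ell\sqrt{s+2}\le\ell^3$.

Now suppose the class is clean. Let $v=P_Vw$ and $a_t=(\hat E_t\langle v,x\rangle^2)^{1/2}$. Lemma 2(b) gives $a_0\le4\ell$.

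**The windows contract to the scale of $\|u\|$.** By Lemma 3(ii), $\langle v,x\rangle=\langle\theta_t,\xi_t\rangle$ with $\|\theta_t\|\le\ell^2a_{t-1}$. Splitting at $|\langle v,x\rangle|=\ell^4a_{t-1}$ and using Lemma 3(iii) gives

$$a_t\le2\ell^4a_{t-1},\qquad a_t^2\le\ell^4a_{t-1}\hat E_t|\langle v,x\rangle|+\ell^{-40}a_{t-1}^2. \tag{9}$$

On an example that $w$ classifies correctly, $y\langle v,x\rangle\ge-\ell\|u\|$ by Lemma 2(a). So $|\langle v,x\rangle|\le y\langle v,x\rangle+2\ell\|u\|$ on such examples. The other examples have $\hat E_t$-mass at most $\ell^{-17}$.

Because the call is stuck, $\hat E_t[y\langle v,x\rangle]=\langle\theta_t,b_t\rangle\le\ell^{-7}a_{t-1}$. Using Cauchy–Schwarz on the misclassified examples,

$$\hat E_t|\langle v,x\rangle|\le\ell^{-7}a_{t-1}+2\ell\|u\|+2\ell^{-17/2}a_t.$$

Together with (9), this gives $a_t^2\le2\ell^5\|u\|a_{t-1}+a_{t-1}^2/8$, and hence

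$$a_t\le\max\{a_{t-1}/2,\ 8\ell^5\|u\|\}.$$

So $a_{2L-1}$ and $a_{2L}$ are both at most $\max\{e^{-L},8\ell^5\|u\|\}$.

Write $\hat E=\hat E_{2L}$ and $\xi=\xi_{2L}$. By Lemmas 2(a) and 3(i),

$$e^{-L/3}/\sqrt2\le(\hat E\langle w,x\rangle^2)^{1/2}\le e^{-L}+9\ell^5\|u\|.$$

This proves $\|u\|\ge e^{-L/2}$. Consequently $a_{2L-1},a_{2L}\le8\ell^5\|u\|$.

**An empirical inequality.** Let $\theta=\theta_{2L}/\|u\|=(\theta_\psi,\theta_V)$. Then

$$g=\beta+\langle\theta,\xi\rangle,\qquad\|\theta\|\le8\ell^7,\qquad(\hat Eg^2)^{1/2}\le9\ell^5.$$

Since $|g|=yg$ on correctly classified examples,

$$\hat E|g|\le\hat E[y\beta]+\langle\theta,b_{2L}\rangle+18\ell^{5-17/2}\le\hat E[y\beta]+9\ell^{-2}.$$

On the batch $|\beta|\le\ell$, so $\hat E\Gamma\ge1/2-9/\ell$. The function $\Gamma$ was fixed before the batch was drawn, and Lemma 2(d) gives

$$\frac mn\,\mathbb E_j[\Lambda\Gamma]\ge\frac12-\frac9\ell-\frac4{\sqrt\ell}\ge\frac13. \tag{10}$$

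**From the inequality to the moment matrix.** Let $\vartheta=(\ell,\,-\theta_\psi,\,-\hat u-\theta_V)$, which has norm at most $9\ell^7$. Since $\hat u\perp\theta_V$,

$$\hat u^\top Z\vartheta=1+\ell y\beta-\beta g.$$

Suppose $\chi=1$, $|\beta|\le\ell$ and $|\langle\theta_V,x\rangle|\le8\ell^8$. Then $|g|\le\ell+8\ell^{17/2}+8\ell^8\le\ell^9$, and so $\hat u^\top Z\vartheta\ge\Gamma$.

By Lemma 1, the last two of these three conditions fail for a fresh example with probability at most $2e^{-L}$. The same lemma shows that $\chi\cdot(\hat u^\top Z\vartheta-\Gamma)$ has second moment at most $\ell^{22}$. By (10) and Cauchy–Schwarz,

$$\hat u^\top H\vartheta\ge\frac13-\sqrt2\,m\ell^{11}e^{-L/2}\ge\frac14.$$

Thus $\|H^\top\hat u\|\ge1/(36\ell^7)\ge\ell^{-8}$. ∎

### C.2 Proof of Theorem 3

**The likelihood ratio.** Let $\varphi(x)$ be the polar angle of $U^\top x$. Let $E(\gamma)$ equal $q$ if $\gamma$ is within $\pi/(2q)$ of $\pi\mathbb Z$, and $0$ otherwise. Given the hidden variables, the likelihood ratio $R$ of one example is $1$ for $j\notin S$. For $j\in S$ it is

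$$E(\varphi-\theta_j)\big(1+y\,\mathrm{sign}\sin(\varphi-\theta_j)\big).$$

The function $E$ has mean $1$ and only even Fourier frequencies. The function $E\cdot\mathrm{sign}\sin$ is odd and has only odd frequencies. Therefore

$$R-1=\mathbf 1\{j\in S\}\sum_{a\ne0}c_a\,y^a\,e^{\mathrm ia(\varphi-\theta_j)},\qquad|c_a|\le1,\qquad|c_{\pm1}|\le2/q.$$

The last bound holds because $|\sin\gamma|\le\pi/(2q)$ on the support of $E$.

Let $\Pi$ be the orthogonal projection, under the null, onto functions of one example that have degree at most $D$ in $x$. Primes denote an independent copy of the hidden variables. Put $K=\langle\Pi(R-1),\Pi(R'-1)\rangle$.

Expand the product of the $N$ likelihood ratios over subsets of examples. Different subsets give orthogonal terms, so

$$\sup_f\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{\mathrm{Var}_{\mathbb Q}f}=\sum_{t=1}^D\binom Nt\mathbb EK^t. \tag{11}$$

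Below, $\|\cdot\|_t$ is the $t$-th moment norm over the hidden variables, with $t\le D$.

**The feature factor.** Let $\varrho=\|U^\top U'\|$. The function $e^{\mathrm ia\varphi}$ is orthogonal to polynomials of degree below $|a|$. Indeed, after integrating out the other coordinates, such a polynomial has no angular frequency $\pm a$.

Degree-$h$ Hermite components of functions of $U^\top x$ and of $U'^\top x$ have correlation at most $\varrho^h$, since they are paired through $(U^\top U')^{\otimes h}$. Hence

$$|K|\le\sum_{0<|a|,|b|\le D}|c_ac_b|\,\varrho^{\max\{|a|,|b|\}}\,|Y_{ab}|,\qquad Y_{ab}=\frac1n\sum_{j\in S\cap S'}e^{-\mathrm ia\theta_j+\mathrm ib\theta_j'}.$$

Each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector. So $\|\varrho^h\|_t\le(Cht/d)^{h/2}$, and the assumption on $D$ makes $Cht/d\le1/4$ for $h,t\le D$.

At most $8h$ pairs $(a,b)$ have $\max\{|a|,|b|\}=h$. Treating $h=1$ separately and using $d\le q^4$,

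$$\sum_{a,b}|c_ac_b|\,\big\|\varrho^{\max\{|a|,|b|\}}\big\|_t\le Cq^{-2}\sqrt{t/d}+Ct/d\le Ct/d. \tag{12}$$

**The class factor.** Condition on $S$, $S'$ and $\theta'$, and let $I=|S\cap S'|$.

- If $a$ is odd, the terms of $nY_{ab}$ carry independent fair signs.
- If $a$ is even, each term has mean zero because $0<|a|<2q$. Revealing $\iota(j)$ for $j\in S\cap S'$ one at a time gives a martingale. Its increments are at most $4$, since a transposition changes at most two terms.

In both cases Azuma's inequality bounds the conditional $t$-th moment norm of $Y_{ab}$ by $C\sqrt{tI}/n$. The variable $I$ is hypergeometric with mean $q^2/n\ge1$, so $\|I\|_t\le C(t+q^2/n)\le Ctq^2/n$. Thus $\|Y_{ab}\|_t\le Ctq/n^{3/2}$.

**Summation.** Since $Y_{ab}$ is independent of $\varrho$, (12) gives $\|K\|_t\le Ct^2q/(dn^{3/2})$. Using $\binom Nt\le(eN/t)^t$, the sum (11) is at most $\sum_{t\ge1}\kappa^t\le2\kappa$. ∎

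### C.3 Proof of Theorem 4

Set

$$n=d_2-1,\qquad J=\Big\lfloor\frac{\min\{k,\sqrt{d_2}\}-1}2\Big\rfloor,\qquad q=\min\Big\{n,\Big\lceil\frac{3n\log n}J\Big\rceil\Big\},\qquad d=d_1-2(J-1).$$

For large $d_1$ we have $1\le J\le\sqrt n$, $q\ge\sqrt{d_2}$, $qJ\le4n\log n$ and $d_1/2\le d\le q^4$.

**A random learning instance.** Draw $J$ mutually orthogonal two-dimensional frames uniformly in $\mathbb R^{d_1}$. For each plane $a\in[J]$, independently draw a set $S_a$ and angles as under $\mathbb P$. An example is generated as follows.

- With probability $1-100\epsilon$, its class is $d_2$, the vector $x$ is standard Gaussian, and $y$ is the sign of the first coordinate of $x$.
- Otherwise $(j,y)$ is uniform on $[n]\times\{\pm1\}$. The components of $x$ in the $J$ planes and in their orthogonal complement are independent. The component in plane $a$ is a Gaussian conditioned as in (2) if $j\in S_a$. All other components are standard Gaussian.

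By a union bound, with probability $1-o(1)$ every $j\in[n]$ lies in at least one and at most $24\log n$ of the sets $S_a$. In that case any plane with $j\in S_a$ supplies a perfect classifier for class $j$. So $\mathrm{opt}=0$ at rank $2J+1\le k$.

The density of $x$ relative to the Gaussian is then at most $(2q)^{24\log n}$. If $k=3$, then $J=1$ and $q=n$, so $x$ is exactly Gaussian.

**A successful predictor must use some plane.** For a predictor $h$, let $\gamma_a=\mathbb E[yh_j(x)]$ under the following distribution. The pair $(j,y)$ is uniform on $[n]\times\{\pm1\}$, the components in planes $1,\dots,a$ are drawn as above, and everything else is standard Gaussian.

Then $\gamma_0=0$, and $\mathrm{err}(h)\le\epsilon$ implies $\gamma_J\ge0.98$. Also $|\gamma_a-\gamma_{a-1}|\le2q/n$, since only classes in $S_a$ are affected. Increments below $1/(2J)$ contribute less than $1/2$ in total. So the fraction of indices $a$ with $\gamma_a-\gamma_{a-1}\ge1/(2J)$ is at least

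$$\frac{0.48\,n}{2qJ}\ge\frac{0.06}{\log n}. \tag{13}$$

**The test.** Suppose a learner as in the theorem exists. Given examples from $\mathbb P$ or $\mathbb Q$, proceed as follows.

1. Choose $a\in[J]$ uniformly. Generate the other $J-1$ planes with their sets and angles. Embed $\mathbb R^d$ isometrically onto their orthogonal complement.
2. Simulate training examples. Whenever a class in $[n]$ is needed, take the next given example $(x,j,y)$, embed $x$, and generate the components in the other planes from $(j,y)$.
3. Run the learner, enforcing its time bound, to obtain $h$.
4. Estimate $\gamma_a$ and $\gamma_{a-1}$ from $\lceil J^2\log^2n\rceil$ fresh examples each. The first estimate uses given examples, and the second can be simulated entirely. Accept if the estimated difference is at least $1/(4J)$.

By Hoeffding's inequality, both estimates are within $1/(8J)$ of their means except with probability $o(1/\log n)$.

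Under $\mathbb Q$, the two distributions in step 4 are identical. So the test accepts with probability $o(1/\log n)$.

Under $\mathbb P$, the instance and training set have exactly the law described above, whatever the value of $a$. Hence $a$ is independent of them and of $h$. By (13), the test accepts with probability at least $(0.04-o(1))/\log n$.

**Sample size.** Suppose the learner uses $N_1$ labels. We cap the number of given examples used in training at $200\epsilon N_1+\log^2n$. By a Chernoff bound, this changes the acceptance probabilities by $o(1/\log n)$.

Since $n^{3/2}/q\ge J\sqrt n/(4\log n)$ and $J\le\sqrt n$, the total number of given examples is at most

$$Cd_1^{1-\delta}J\sqrt n+CJ^2\log^2n\le d^{1-\delta/2}\,n^{3/2}/q$$

for large $d_1$. The test runs in polynomial time, which contradicts Hypothesis 1. ∎
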